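\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\1}{\mathbf 1}
\newcommand{\Xred}{\overline{X_0^{red}}}
\newcommand{\hs}[1]{\|#1\|_{\cL^2}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pen}{Pen}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Noise suppression in shallow neural networks]
{Noise suppression in shallow neural networks and nearly optimal $\cL^2$ cost bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

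\begin{abstract}
We study the minimal $\cL^2$ cost of a shallow ReLU network with layer
dimensions $(M,M,Q)$, $Q\le M$, on arbitrarily many training inputs from $Q$
classes. Chen and Mu\~noz Ewald bounded it by $\|Y\|_{op}\delta_P$, where $Y$ is
the target matrix and $\delta_P$ is the noise-to-signal ratio. For $\delta_P$
below a universal constant, we improve this bound by a factor
$C(\log Q/Q)^{1/4}$ without adding any neurons, and by a further power of $Q$
when $M-Q$ exceeds $\sqrt Q$ by a power of $Q$. We prove that the resulting rate
$\delta_P(M-Q+\sqrt Q)^{-1/2}$ is optimal up to logarithmic factors for
$M-Q\le Q^{1-\eta}$, with no restriction on the size of the weights. We also show
that zero cost can be guaranteed for all sufficiently clustered data if and only
if $M\ge 2Q-2$.
\end{abstract}

\maketitle

\section{Introduction}

A network with few parameters cannot fit a large training set unless the data
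have structure. In classification, the simplest structure is that each class is
concentrated near its mean. The cost then measures how much of the variation
within the classes survives the passage through the network. In this paper, we
ask how much of this variation a single hidden layer can remove.

Consider $N$ training inputs in $\R^M$, divided into $Q\le M$ classes, and a ReLU
network with $M$ hidden neurons. Let $\Xred$ be the matrix of class means,
$\Delta X_0$ the matrix of deviations from those means, and $Y$ the matrix of
targets. Chen and Mu\~noz Ewald \cite[Theorem 3.1]{CE1} proved that the root mean
square cost $\cC$ satisfies
\begin{equation}\label{eq-CE}
 \inf\cC\le\frac1{\sqrt N}\hs{Y\Pen[\Xred]\Delta X_0}\le\|Y\|_{op}\,\delta_P ,
\end{equation}
where $\delta_P$ is the largest norm of a column of $\Pen[\Xred]\Delta X_0$.
Their network discards the noise orthogonal to the span of the means, and is
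linear on that span.

We show that the same architecture can also remove almost all of the noise inside
the span. In Theorem \ref{thm-upper}, we prove for $\delta_P\le 1/140$ a bound
which implies
\begin{equation}\label{eq-intro}
 \inf\cC\le C\,\|Y\|_{op}\,\delta_P\,
 \min\Big\{\Big(\frac{\log Q}{Q}\Big)^{1/4},\
 \Big(\frac{\log Q}{M-Q+1}\Big)^{1/2}\Big\}.
\end{equation}
In particular, \eqref{eq-CE} improves by a power of the number of classes even
when $M=Q$. The construction groups the classes into blocks, and marks each class
by the one neuron of its block that is switched \emph{off}. This can be done with
a weight matrix of very low rank.

In Theorem \ref{thm-zero}, we show that the cost can be made zero when
$M\ge2Q-2$, whereas for each smaller $M$ the worst case is of exact order
$\delta_P$.

In Theorem \ref{thm-lower}, we exhibit data on which every network has cost at
least $c_\eta\delta_P(M-Q+\sqrt Q)^{-1/2}$, provided that $M-Q\le Q^{1-\eta}$.
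Thus the exponents $1/4$ and $1/2$ in \eqref{eq-intro} are both optimal.

\subsection{Related work}
To our knowledge, \eqref{eq-CE} is the best previous bound for this architecture
with unrestricted $N$. Its authors subsequently constructed zero cost networks
for clustered and for sequentially linearly separable data, using a number of
layers that grows with $Q$ \cite{CE2,CE3}; see \cite{E} for non-separable binary
data. Hong and Ling \cite{HL} give conditions under which one ReLU layer without
biases collapses each class to a point. For Gaussian mixtures, these require the
input dimension to exceed the number of samples per class. The trade-off between
width and sensitivity studied in \cite{BLN,S} concerns a different quantity, the
Lipschitz constant needed to fit random labels.

Several of our ingredients are known. Rounding a number to $0$ or $1$ with two
ReLUs is folklore, and is used for error correction in \cite{HMVC}; the zero cost
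half of Theorem \ref{thm-zero} is a direct application of it. Low rank matrices
that vanish exactly on the diagonal are familiar from communication complexity
\cite{dW}, and we build ours from small-bias sets \cite{NN}. The lower bound uses
the integration by parts behind the Cram\'er--Rao inequality, and a variant of
the comparison of trace and rank found for instance in \cite{A}. Dereich and
Kassing \cite{DK} describe the limits of scalar networks whose hyperplanes
coalesce, and control the resulting jumps by comparing adjacent cells.
Proposition \ref{prop-reduce} uses a quantitative, vector-valued form of that
idea.

\subsection{Outline of paper}
Section \ref{sec-model} fixes the setting. Section \ref{sec-main} describes the
construction and states Theorems \ref{thm-upper}, \ref{thm-zero} and
\ref{thm-lower}. Their proofs occupy Sections \ref{sec-upper}, \ref{sec-zero} and
\ref{sec-lower}, respectively.

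\section{Definition of the mathematical model}\label{sec-model}

We use the model of \cite{CE1}. Let $2\le Q\le M$. Class $j\in\{1,\dots,Q\}$
consists of inputs $x_{0,j,i}\in\R^M$, $i=1,\dots,N_j$, and has target
$y_j\in\R^Q$. We set $N=\sum_jN_j$ and $Y=[y_1\cdots y_Q]$. With
$\sigma(a)=\max\{a,0\}$ applied entrywise, the cost is
\begin{equation}\label{eq-cost}
 \cC=\Big(\frac1N\sum_{j,i}
 \big|W_2\,\sigma(W_1x_{0,j,i}+b_1)+b_2-y_j\big|^2\Big)^{1/2},
\end{equation}
where $W_1\in\R^{M\times M}$, $W_2\in\R^{Q\times M}$, $b_1\in\R^M$, $b_2\in\R^Q$.
We write $\inf\cC$ for the infimum over these parameters.

The class means $\overline{x_{0,j}}$ are assumed to be linearly independent. They
are the columns of $\Xred\in\R^{M\times Q}$, whose Penrose inverse is denoted by
$\Pen[\Xred]$. The deviations $\Delta x_{0,j,i}=x_{0,j,i}-\overline{x_{0,j}}$ are
the columns of $\Delta X_0$. We measure the noise by
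\[
 \delta_P:=\max_{j,i}\big|\Pen[\Xred]\Delta x_{0,j,i}\big|,\qquad
 \delta_2:=\frac1{\sqrt N}\hs{\Pen[\Xred]\Delta X_0}\le\delta_P ,
\]
where $\hs{\cdot}$ is the Hilbert--Schmidt norm.

Let $e_j$ be the standard basis vectors and $u_n=(1,\dots,1)^T\in\R^n$. The affine
map
\[
 z(x):=\big(\1-Q^{-1}u_Qu_Q^T\big)\Pen[\Xred]\,x+Q^{-1}u_Q
\]
puts the data into the normal form
\begin{equation}\label{eq-normal}
 z(x_{0,j,i})=e_j+\xi,\qquad u_Q\cdot\xi=0,\qquad
 |\xi|\le\big|\Pen[\Xred]\Delta x_{0,j,i}\big| .
\end{equation}
If $f:\R^Q\to\R^Q$ is a shallow network with at most $M$ neurons and $\Pi$ is a
permutation matrix, then
\begin{equation}\label{eq-lift}
 x\mapsto Y\,\Pi^Tf(\Pi z(x))
\end{equation}
is a network of the form used in \eqref{eq-cost}.

Logarithms are natural. The positive constants $C,c$ may change from line to
line, and are universal unless stated otherwise.

\section{Statement of Main Results}\label{sec-main}

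\subsection{Upper bound on the cost for $Q\le M\le 2Q-3$}\label{ssec-upper}

A \emph{block} is a set $\cG\subset\{1,\dots,Q\}$ of $q$ indices, together with
unit vectors $v_k\in\R^\rho$, $k\in\cG$, such that $v_k\cdot v_i\le\frac12$ for
$k\ne i$. We associate with it
\begin{equation}\label{eq-G}
 G_{ki}:=1-v_k\cdot v_i,\qquad
 \ell_k(z):=\sum_{i\in\cG}G_{ki}z_i-\tfrac14 \qquad(k,i\in\cG).
\end{equation}
The matrix $G$ has rank at most $\rho+1$. Its diagonal vanishes and its other
entries lie in $[\frac12,2]$. We assemble $f$ from four kinds of units.

\begin{itemize}
\item A \emph{square block} uses $q$ neurons. It requires
$H:=G-\frac14u_qu_q^T+\frac14\1$ to be invertible, and outputs
\[
 (f_k)_{k\in\cG}=H^{-1}\big(\sigma(\ell_k)\big)_{k\in\cG}.
\]
\item An \emph{augmented block} uses $q+\rho+1$ neurons. With
$\ell'_0=\sum_{i\in\cG}z_i-\frac14$ and
$\ell'_l=\sum_{i\in\cG}(1-\frac12v_{il})z_i-\frac14$ for $l=1,\dots,\rho$, it
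outputs
\[
 f_k=4\Big(\sigma(\ell_k)-\sigma(\ell'_0)
 +2\sum_{l=1}^\rho v_{kl}\big(\sigma(\ell'_0)-\sigma(\ell'_l)\big)\Big),
 \qquad k\in\cG .
\]
\item A \emph{single} outputs $f_k=\frac43\sigma(z_k-\frac14)$.
\item A \emph{pair} outputs $f_k=2\sigma(z_k-\frac14)-2\sigma(z_k-\frac34)$.
\end{itemize}

\begin{theorem}\label{thm-upper}
Let $Q\le M\le2Q-3$. Set $r=M-Q+1$, $d=2Q-2-M$, and
\[
 \kappa(Q,M):=\min\Big\{\Big(\frac{\log Q}Q\Big)^{1/4},\
 \Big(\frac dQ\cdot\frac{\log(2Q/r)}r\Big)^{1/2}\Big\}.
\]
There is a network $f$, depending only on $Q$ and $M$, with the following
property. For all training data with $\delta_P\le1/140$, there is a permutation
matrix $\Pi$ for which the network \eqref{eq-lift} has cost
\begin{equation}\label{eq-upper}
 \cC\le C\,\kappa(Q,M)\,\|Y\|_{op}\,\delta_2
 \le C\,\kappa(Q,M)\,\|Y\|_{op}\,\delta_P .
\end{equation}
The same bound holds in root mean square for a uniformly random $\Pi$.
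\end{theorem}

The class sizes $N_j$ are arbitrary. For orthonormal targets, $\delta_2$ equals
the middle term of \eqref{eq-CE}, so that both bounds in \eqref{eq-CE} improve by
the factor $C\kappa(Q,M)$.

\subsection{Exact global minimum and the threshold $M=2Q-2$}

\begin{theorem}\label{thm-zero}
\textup{(i)} If $M\ge2Q-2$ and $\delta_P<\frac12$, then some network has cost zero.

\textup{(ii)} If $Q\le M\le2Q-3$, there is $c(Q)>0$ such that for every
$\delta\in(0,1]$ there are training data with $Y=\1$, $\delta_P=\delta$ and
$\inf\cC\ge c(Q)\,\delta$.
\end{theorem}

\subsection{Optimality of the dependence on $Q$ and $M$}

\begin{theorem}\label{thm-lower}
For every $\eta\in(0,\frac12]$ there are $c_\eta>0$ and $Q_\eta$ such that the
following holds. Let $Q\ge Q_\eta$, $0\le M-Q\le Q^{1-\eta}$, and
$\exp(-Q^{\eta/4})\le\delta\le1$. Then there are finite training data, with equal
class sizes, $Y=\1$ and $\delta_P\le\delta$, for which
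\[
 \inf\cC\ge\frac{c_\eta\,\delta}{(M-Q+\sqrt Q)^{1/2}} .
\]
\end{theorem}

For $M=Q$ large, the best constant in front of $\|Y\|_{op}\delta_P$, among data
with $\delta_P\le1/140$, therefore lies between $cQ^{-1/4}$ and
$C(\log Q)^{1/4}Q^{-1/4}$. Throughout the range of $M$ in Theorem
\ref{thm-lower}, the two bounds differ by a factor of at most
$C_\eta\sqrt{\log Q}$.

\begin{remark}
We do not know whether the logarithms are needed, and we do not determine the
dependence on $Q$ when $M-Q=Q^{1-o(1)}$ and $M\le 2Q-3$. The constants are not
optimized, so Theorem \ref{thm-upper} improves on \eqref{eq-CE} for large $Q$.
Some smallness of $\delta_P$ is necessary. Indeed, let $Y=\1$, match the classes
in pairs $\{j,j'\}$, and let class $j$ consist of $e_j\pm\frac12(e_{j'}-e_j)$.
Then $\delta_P=1/\sqrt2$, and matched classes share a point, which forces
$\cC\ge\frac12$.
\end{remark}

\subsection{Geometric interpretation}
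The noise of class $j$ has a radial part, along $e_j$, and a transversal part.
The random permutation spreads the transversal part over all coordinates, so a
block sees only a fraction $q/Q$ of its energy. The radial part cannot be spread
in this way. However, a block recognizes class $j$ because $\ell_j$ is negative
there, and $\ell_j$ does not depend on $z_j$. Radial noise moves the hidden
vector only within the range of $G$, whose dimension can be taken to be
$O(\log q)$. A square block therefore transmits a fraction $O(q^{-1}\log q)$ of
the radial energy. Balancing this against $q/Q$ gives the exponent $1/4$. An
augmented block spends its extra neurons on cancelling the radial part exactly.

\section{Proof of Theorem \ref{thm-upper}}\label{sec-upper}

Fix a sample $e_j+\xi$ as in \eqref{eq-normal}, and let $\Pi$ be uniformly
random. Write $\Pi e_j=e_p$ and $\Pi\xi=\zeta$. It suffices to construct $f$ with
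\begin{equation}\label{eq-goal}
 \E|f(e_p+\zeta)-e_p|^2\le C\kappa(Q,M)^2|\xi|^2 ,
\end{equation}
since averaging over the samples then gives the theorem. For bounded $Q$, we take
$f(z)=\sigma(z+u_Q)-u_Q$. Hence we may assume that $Q$ is large.

\subsection{Choice of the vectors $v_k$}
Let $q=2^b\ge4$ and $\rho=\lceil8\log q\rceil$, and identify $\cG$ with
$\mathbb F_2^b$. Choose $a_1,\dots,a_\rho$ independently and uniformly from
$\mathbb F_2^b\setminus\{0\}$. For $y\ne0$ the signs $(-1)^{a_l\cdot y}$ have
negative mean. By Hoeffding's inequality, their average exceeds $\frac12$ with
probability at most $e^{-\rho/8}\le1/q$. Some choice therefore works for all
$q-1$ values of $y$, and
\[
 v_k:=\rho^{-1/2}\big((-1)^{a_l\cdot k}\big)_{l=1}^\rho
\]
defines a block.

Suppose also that $\rho\le q$. Both $G$ and $H$ are convolutions on
$\mathbb F_2^b$. On constants, their eigenvalues are $q$ and $(3q+1)/4$. On a
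nontrivial character that occurs $\mu\ge0$ times among the $a_l$, they are
$-\mu q/\rho$ and $\frac14-\mu q/\rho$. Consequently $H$ is invertible, and
\begin{equation}\label{eq-spec}
 \|H^{-1}\|_{op}\le4,\qquad
 q\,|H^{-1}Ge_k|^2=\hs{H^{-1}G}^2\le\tfrac{16}9(\rho+1)\qquad(k\in\cG).
\end{equation}

\subsection{The error of each unit}
Call $\Pi$ \emph{good} if $|w\cdot\zeta|\le\frac14$ for the weight vector $w$ of
every neuron. In this case, every unit whose index set does not contain $p$
outputs zero. If $p$ belongs to a pair, the output is exact. If it belongs to a
single, the error is $\frac43|\zeta_p|$.

Let $p$ belong to a block $\cG$, and write $G\zeta$ for $G$ applied to the
coordinates of $\zeta$ in $\cG$. For good $\Pi$ we have
$\ell_p=(G\zeta)_p-\frac14\le0$, while all other $\ell_k$ and all $\ell'_l$ are
nonnegative. Thus
\[
 \big(\sigma(\ell_k)\big)_{k\in\cG}=He_p+G\zeta-(G\zeta)_pe_p ,
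\]
and a square block has error $H^{-1}G\zeta-(G\zeta)_pH^{-1}e_p$. For an augmented
block, the identity $\ell_k=\ell'_0-2\sum_lv_{kl}(\ell'_0-\ell'_l)$ gives
$f_k=4(\sigma(\ell_k)-\ell_k)$, so its error is $-4(G\zeta)_pe_p$.

Given $p$, we have $\zeta_p=\xi_j$, and the other coordinates of $\zeta$ are
exchangeable with sum $-\xi_j$. Their second moment matrix has the eigenvalue
$\xi_j^2/(Q-1)$ on constants, and a single eigenvalue of multiplicity $Q-2$ on
the orthogonal complement. Its trace is at most $|\xi|^2$. Hence, for every $w$,
\[
 \E\big[(w\cdot\zeta)^2\,\big|\,p\big]\le2\Big(w_p^2+\frac{|w|^2}{Q-2}\Big)|\xi|^2 .
\]
We apply this to row $p$ of $G$, for which $w_p=0$ and $|w|^2\le4q$, and to the
rows of $H^{-1}G$. By \eqref{eq-spec},
\begin{equation}\label{eq-units}
 \E\big[\mathbf 1_{\rm good}|f(e_p+\zeta)-e_p|^2\,\big|\,p\big]\le C|\xi|^2\cdot
 \begin{cases}
 \rho/q+q/Q,&\text{$p$ in a square block},\\
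 q/Q,&\text{$p$ in an augmented block},\\
 1,&\text{$p$ in a single},\\
 0,&\text{$p$ in a pair}.
 \end{cases}
\end{equation}

\subsection{Bad permutations}
All blocks used below have $q\le C\sqrt{Q\log Q}$. Every weight vector $w$ has
entries in $[0,2]$, and at most $q$ of them are nonzero. The coordinates of a
uniformly permuted vector are negatively associated \cite{JP}. In particular,
$\E\prod_ih_i(\zeta_i)\le\prod_i\E h_i(\zeta_i)$ if the functions $h_i\ge0$ are
all nondecreasing or all nonincreasing. We have $\E\zeta_i=0$,
$\E\zeta_i^2\le1/Q$ and $|\zeta_i|\le1/140$. Using
$e^y\le1+y+\frac12y^2e^{|y|}$, we find for $s=\pm28\log Q$ that
\[
 \E e^{s\,w\cdot\zeta}\le\big(1+C(\log Q)^2Q^{-3/5}\big)^q\le C .
\]
So $|w\cdot\zeta|>\frac14$ has probability at most $CQ^{-7}$, and $\Pi$ is bad
with probability at most $CQ^{-6}$. The networks below satisfy $f(e_p)=e_p$ and
are $CQ^2$-Lipschitz, because each output of a unit is $Cq$-Lipschitz. Bad
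permutations therefore contribute at most
$CQ^{-2}|\xi|^2\le C\kappa(Q,M)^2|\xi|^2$ to \eqref{eq-goal}.

\subsection{Assembly}
For the first term in $\kappa$, let $q$ be the largest power of two not exceeding
$\sqrt{Q\log Q}$. Use $\lfloor Q/q\rfloor$ square blocks, and singles for the
fewer than $q$ remaining indices. This takes $Q$ neurons. Since $p$ is uniform,
\eqref{eq-units} gives the factor $C(\rho/q+q/Q)\le C\sqrt{\log Q/Q}$ in
\eqref{eq-goal}.

For the second term, cover $\{1,\dots,Q-1\}$ by $n$ augmented blocks and
$Q-1-nq$ pairs, and set $f_Q=1-\sum_{k<Q}f_k$. For good $\Pi$, at most one of
$f_1,\dots,f_{Q-1}$ is inexact, so $f_Q$ at most doubles the squared error. We
obtain the factor $C(nq/Q)(q/Q)$, and the number of neurons is
\begin{equation}\label{eq-width}
 (Q-1)+n(\rho+1)+(Q-1-nq).
\end{equation}

If $4d\le Q-1$, take $n=d$, $q=4$, $\rho=2$, and the vectors $(\pm1,0)$,
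$(0,\pm1)$. Then \eqref{eq-width} equals $M$ and the factor is $Cd/Q^2$, as
required.

If $4d>Q-1$, let $q\ge4$ be the least power of two with
$\lceil8\log q\rceil+1\le qr/(2Q)$. Then $q\le C(Q/r)\log(2Q/r)$. If $q\le r/2$,
take $n=\lfloor(Q-1)/q\rfloor$. Then \eqref{eq-width} is at most $Q-1+r=M$, we
have $q^2\le qr\le CQ\log Q$, and the factor is $Cr^{-1}\log(2Q/r)$, as required.
If $q>r/2$, then $r\le C\sqrt{Q\log Q}$. In that case the second term in $\kappa$
is at least a constant multiple of the first, and the first construction
suffices. \qed

\section{Proof of Theorem \ref{thm-zero}}\label{sec-zero}

For (i), set
\[
 f_k(z)=\frac{\sigma(z_k-\delta_P)-\sigma(z_k-1+\delta_P)}{1-2\delta_P}\quad(k<Q),
 \qquad f_Q=1-\sum_{k<Q}f_k .
\]
This uses $2Q-2$ neurons, and $f(e_j+\xi)=e_j$ whenever $|\xi|\le\delta_P$.

For (ii), we allow constants to depend on $Q$. Fix a finite set
$\Xi=-\Xi\subset\R^Q$ whose largest norm is $1$, and which contains $4^QQ+1$
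points in general position. Let class $j$ be $e_j+\delta\,\Xi\subset\R^Q\subset\R^M$,
so that $\delta_P=\delta$. On $\R^Q$, any network can be written as
\[
 f(x)=b+\sum_{k=1}^Ma_k\,\sigma(w_k\cdot x-t_k),\qquad|w_k|=1 .
\]
Let $A$ have columns $a_k$, let $W$ have rows $w_k$, and let $T=\diag(t_k)$.
Suppose that the cost is $\varepsilon\delta$, with $\varepsilon$ small.

By the pigeonhole principle, class $j$ contains $Q+1$ affinely independent points
with a common activation pattern $s_j\in\{0,1\}^M$. At those points,
$f(x)=J_jx+b-ATs_j$ with $J_j=A\diag(s_j)W$, and the error is
$O(\varepsilon\delta)$. Hence $J_j=O(\varepsilon)$ and
$b-ATs_j=e_j+O(\varepsilon)$. For $S=[s_j-s_1]_{j=2}^Q$, this gives
\[
 -ATS=[e_j-e_1]_{j=2}^Q+O(\varepsilon).
\]
If row $k$ of $S$ is nonzero, then neuron $k$ separates two data points, and so
$|t_k|\le2$. Thus $\|TS\|_{op}\le C$. It follows that $\rank S=Q-1$, and that
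$|A\alpha|\ge c|\alpha|$ on the range of $TS$, which has dimension $Q-1$.

Choose a unit vector $v$ with $|w_k\cdot v|\ge c$ for all $k$; a random one
succeeds with positive probability. There are only finitely many possible $S$, so
the least singular value of $\diag(Wv)S$ is at least $c$. Moreover,
\[
 A\diag(Wv)S=[(J_j-J_1)v]_{j=2}^Q=O(\varepsilon).
\]
Hence $|A\alpha|\le C\varepsilon|\alpha|$ on a second subspace of $\R^M$ of
dimension $Q-1$. Since $2(Q-1)>M$, the two subspaces share a nonzero vector.
Therefore $\varepsilon\ge c$. \qed

\section{Proof of Theorem \ref{thm-lower}}\label{sec-lower}

We first treat a continuous data distribution and networks of moderate weight
size. We then remove the restriction on the weights, and finally pass to finite
data. In this section constants may depend on $\eta$, $Q$ is large, and
\[
 R:=M-Q+\sqrt Q,\qquad\text{so that}\qquad Q/R\le R\le2Q^{1-\eta}.
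\]

\subsection{The data distribution}
Let $g=(g_0,\dots,g_Q)$ be a standard Gaussian vector and $\omega_i=\tanh g_i$.
The density $\psi$ of $\omega_i$ is even, smooth on $\R$, and supported in
$[-1,1]$. The score $\varrho_i=-(\psi'/\psi)(\omega_i)=(g_i-2\tanh g_i)\cosh^2g_i$
has mean zero and finite variance. Let $\nu_j$ be the law of
\begin{equation}\label{eq-data}
 x=\lambda(e_j+\zeta),\qquad\lambda=1+\frac\delta2\,\omega_0,\qquad
 \zeta=\frac{\delta}{4\sqrt Q}(\omega_1,\dots,\omega_Q),
\end{equation}
and let $\E_j$ be its expectation. Then $\E_jx=e_j$, $|x-e_j|<\delta$ and $|x|<2$.

We enlarge the class of networks. A \emph{network in $U$}, for a subspace
$U\subset\R^Q$, is a map
\[
 f(x)=b+Lx+\sum_{k=1}^ma_k\,\sigma(\ell_k(x)),\qquad
 \ell_k(x)=w_k\cdot x-t_k,\quad|w_k|=1,
\]
where $m\le2Q$, and where $b$, the $a_k$ and the columns of $L$ lie in $U$. We
allow $a_k=0$, and define $A,W,T$ as in Section \ref{sec-zero}. The \emph{excess}
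of $f$ is $m-\dim U$. With $P$ the orthogonal projector onto $U$, and
$\Theta=e^Q$, we define its error and its truncated error by
\[
 \cE=\delta^{-2}\sum_j\E_j|f-Pe_j|^2,\qquad
 \cE_\Theta=\delta^{-2}\sum_j\E_j\min\{|f-Pe_j|^2,\Theta\}.
\]
We use three operations, none of which increases $\cE$, $\cE_\Theta$ or $\hs A$.
\begin{itemize}
\item We may replace $\ell_k$ by $-\ell_k$, because
$\sigma(\ell)=\ell+\sigma(-\ell)$.
\item We may project $f$ onto a subspace of $U$. This increases the excess by the
codimension of that subspace.
\item We may \emph{keep} any set of neurons and discard the rest, by projecting
onto the orthogonal complement in $U$ of the discarded $a_k$. This does not
increase the excess.
\end{itemize}

\subsection{Networks with bounded weights}

\begin{proposition}\label{prop-bounded}
Fix $\gamma>0$ and let $Q$ be large. A network with $m\ge\gamma Q$, excess at most
$R$, and $\hs A\le\Lambda:=\exp(Q^\eta)$ satisfies $\cE\ge cQ/R$, where $c$
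depends only on $\gamma$ and $\eta$.
\end{proposition}

\begin{proof}
We may assume that $\cE\le Q/R\le R$ and that all $t_k\ge0$. After a projection
of codimension at most two, $b=0$ and $Pu_Q=0$. We write $O(\sqrt\cE)$ for a
matrix of Hilbert--Schmidt norm at most $C\sqrt\cE$.

\smallskip
\emph{Step 1: moment identities.} Define the $m\times Q$ matrices
\[
 S_{kj}=\nu_j(\ell_k>0),\qquad H_{kj}=\E_j\sigma(\ell_k),\qquad
 G_{kj}=\E_j\big[(w_k\cdot x)\mathbf 1_{\ell_k>0}\big],
\]
so that $G=H+TS$. Let $J_j=\E_jDf=L+A\diag(Se_j)W$. Integration by parts in
$\omega_0$ and in $\omega_i$ gives
\begin{align*}
 \E_j[Df(x)x]&=\frac2\delta\,\E_j\big[(f-Pe_j)(\lambda\varrho_0-\delta/2)\big],\\
 J_je_i&=\frac{4\sqrt Q}\delta\,\E_j\big[(f-Pe_j)\lambda^{-1}\varrho_i\big].
\end{align*}
The variables $\lambda^{-1}\varrho_i$, $i\ge1$, are orthogonal with bounded
second moments. Also $\E_jf=(L+AH)e_j$ and $\E_j[Df(x)x]=(L+AG)e_j$. The
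Cauchy--Schwarz and Bessel inequalities therefore yield
\[
 L+AH=P+O(\sqrt\cE),\qquad L+AG=O(\sqrt\cE),\qquad\sum_j\hs{J_j}^2\le CQ\cE .
\]
Let $p=Q^{-1}Su_Q$. The average of the $J_j$ is
$\bar J=L+A\diag(p)W=O(\sqrt\cE)$. Put
\[
 \widetilde H=H-\diag(p)W,\qquad\widetilde G=G-\diag(p)W,\qquad
 \widetilde S=S(\1-Q^{-1}u_Qu_Q^T).
\]
Eliminating $L$, and using $Pu_Q=0$, we obtain
\begin{gather}
 A\widetilde H=P+O(\sqrt\cE),\qquad AT\widetilde S=-P+O(\sqrt\cE),\qquad
 A\widetilde G=O(\sqrt\cE),\label{eq-mom}\\
 \tr\Big(A\big[(\widetilde S\widetilde S^T)\circ(WW^T)\big]A^T\Big)
 =\sum_j\hs{J_j-\bar J}^2\le CQ\cE,\label{eq-trans}
\end{gather}
where $\circ$ is the entrywise product. Each remainder in \eqref{eq-mom} has at
most $C\cE$ singular values above $\frac12$. After one more projection, the
excess is at most $CR$, and
\begin{equation}\label{eq-coercive}
 |(A\widetilde H)^Tu|\ge\tfrac12|u|,\qquad|(AT\widetilde S)^Tu|\ge\tfrac12|u|
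 \qquad(u\in U).
\end{equation}
In particular, $A$ maps onto $U$ and $\dim\ker A\le CR$.

By \eqref{eq-data}, $\sum_j\E_j(w_k\cdot x)^2\le\frac94(1+\frac1{16})<3$. Since
$0\le H_{kj}\le G_{kj}$, the rows of $\widetilde G$ and $\widetilde H$ have norm
at most $3$. Moreover, $p_kt_k^2\le3/Q$ by Markov's inequality.

\smallskip
\emph{Step 2: many thresholds are small.} Let $\tau^2=C_1R/Q$, with $C_1\ge1$ to
be chosen. Call neuron $k$ \emph{high} if $t_k>\tau$, and \emph{low} otherwise.
Call class $j$ \emph{covered} if some high neuron $k=k(j)$ has $w_{kj}\ge t_k$.
For this neuron $p_k\le\frac18$. The event $\{\lambda\ge1,\ w_k\cdot\zeta\ge0\}$
shows that $G_{kj}\ge w_{kj}/4$. Hence $\widetilde G_{k(j)j}\ge\tau/8$.

Let $X=\Pen[A\widetilde H]A\widetilde G$. By \eqref{eq-mom} and
\eqref{eq-coercive}, $X=O(\sqrt\cE)$ and $A(\widetilde G-\widetilde HX)=0$. Thus
$\widetilde G-\widetilde HX$ has rank at most $CR$. Suppose that $n_0$ classes are
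covered. Select the rows $k(j)$, with repetitions, and the columns $j$, for
covered $j$. This gives an identity of $n_0\times n_0$ matrices
\[
 \widehat G=\widehat H\widehat X+K,\qquad\rank K\le CR,\qquad
 \hs{\widehat G},\hs{\widehat H}\le3\sqrt{n_0}.
\]
With $P_K$ the orthogonal projector onto the range of $K$,
\[
 \frac{n_0\tau}8\le\tr\widehat G
 =\tr(P_K\widehat G)+\tr\big((\1-P_K)\widehat H\widehat X\big)
 \le C\sqrt{n_0}\,(\sqrt R+\sqrt\cE).
\]
So $n_0\le CQ/C_1$, and we fix $C_1$ such that $n_0\le\gamma Q/4$.

By Hoeffding's inequality, the event that $w_k\cdot\zeta\le\delta\tau/8$ for all
$k$ has probability at least $1-2Qe^{-Q\tau^2/8}\ge\frac12$. Suppose that it
occurs, that $j$ is not covered, and that $\omega_0\le-\frac14$. Then every high
neuron satisfies
\[
 \ell_k(x)\le(1-\delta/8)(1+\delta/8)t_k-t_k\le0 .
\]
Let $P_0$ project onto the space $U_0$ of vectors in $U$ orthogonal to all $a_k$
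with $k$ low. In the situation just described, $P_0f(x)=\lambda y$, where $y$
depends only on $j$ and $\zeta$. Conditionally on $\omega_0\le-\frac14$, any fixed
vectors $y,v$ satisfy
\[
 \E|\lambda y-v|^2\ge\frac{\operatorname{Var}\lambda}{\E\lambda^2}\,|v|^2
 \ge c\,\delta^2|v|^2 .
\]
Taking $v=P_0e_j$, we see that the uncovered classes contribute at most $C\cE$ to
$\sum_j|P_0e_j|^2=\dim U_0$. Hence $\dim U_0\le n_0+C\cE$. The number of low
neurons is at least
\[
 \dim U-\dim U_0\ge\gamma Q-\gamma Q/4-CR\ge\gamma Q/2 .
\]

\smallskip
\emph{Step 3: small thresholds amplify transversal noise.} Keep the low neurons.
Then \eqref{eq-trans} and \eqref{eq-coercive} remain valid. With $n=\dim U$, we
now have $n\ge\gamma Q/4$ and $0\le m-n\le CR$. Set
\[
 \Sigma=\widetilde S\widetilde S^T+\Lambda^{-2}\1,\qquad\Gamma=\Sigma\circ(WW^T).
\]
The matrix $WW^T$ has unit diagonal. Hence $\tr\Gamma\le4Q^2$ and
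$\tr(A\Gamma A^T)\le CQ\cE+1$. Oppenheim's inequality \cite[Section 7.8]{HJ}
states that $\det(B\circ B')\ge\det B\prod_kB'_{kk}$ for positive semidefinite
$B,B'$. It gives $\det\Gamma\ge\det\Sigma$.

Regard $A$ as an $n\times m$ matrix in an orthonormal basis of $U$. Write
$A^T=VB$, where $V$ has orthonormal columns and $B$ is invertible. By eigenvalue
interlacing,
\[
 \det(V^T\Gamma V)\ge(4Q^2)^{-(m-n)}\det\Sigma .
\]
Since $\|TV\|_{op}\le\tau$, the determinant of $V^TT\Sigma TV$ is at most
$\tau^{2n}$ times the product of the $n$ largest eigenvalues of $\Sigma$. As
$\Sigma\ge\Lambda^{-2}\1$,
\[
 \det(V^TT\Sigma TV)\le\tau^{2n}\Lambda^{2(m-n)}\det\Sigma .
\]
By \eqref{eq-coercive}, $\det(AT\Sigma TA^T)\ge4^{-n}$. These three estimates and
the arithmetic-geometric mean inequality give
\[
 \frac{CQ\cE+1}n\ge\det(A\Gamma A^T)^{1/n}
 \ge\frac1{4\tau^2}\,(2Q\Lambda)^{-2(m-n)/n}\ge\frac c{\tau^2},
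\]
where we used $(m-n)/n\le CQ^{-\eta}$. Therefore $\cE\ge cQ/R$.
\end{proof}

\subsection{Reduction to bounded weights}

\begin{proposition}\label{prop-reduce}
There is $\gamma=\gamma(\eta)>0$ such that the following holds for large $Q$. Let
$f$ have $m\ge Q$ neurons, excess at most $R$, and $\cE_\Theta(f)\le R$. Then there
is a network $f'$ satisfying the hypotheses of Proposition \ref{prop-bounded},
with $\cE(f')\le\cE_\Theta(f)+1$.
\end{proposition}

\begin{proof}
Write $X\preceq X'$ for $X\le(Q/\delta)^CX'$, and note that
$(Q/\delta)^C\le\exp(C'Q^{\eta/4})$. We need two estimates. For any network or
affine map $F$, any vector $y$, and $s,s'>0$,
\begin{equation}\label{eq-small1}
 \nu_j\big(|F-y|\le s,\ \hs{DF}\ge s'\big)\preceq s/s' .
\end{equation}
Indeed, on this event $|\partial_iF|\ge s'/\sqrt Q$ for some $i$. Given all
$\omega_l$ with $l\ne i$, the density of $x_i$ is at most $C\sqrt Q/\delta$. Along
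the corresponding line, $F$ has at most $2Q+1$ affine pieces. On a piece with such
a slope, $|F-y|\le s$ holds on an interval of length at most $2s\sqrt Q/s'$.
Next, if $|w_k\pm w_l|\ge s'$ for both signs, then
\begin{equation}\label{eq-small2}
 \nu_j\big(|\ell_k|\le s,\ |\ell_l|\le s\big)\preceq s^2/s' .
\end{equation}
Indeed, some $2\times2$ minor of $(w_k,w_l)$ has modulus at least $cs'/Q$, and we
condition on all but the two corresponding $\omega_i$.

Call neuron $k$ \emph{cutting} if, for some $j$, both $\nu_j(\ell_k>0)$ and
$\nu_j(\ell_k<0)$ exceed $1/(8Q)$.

\smallskip
\emph{Case 1: at least $Q/2$ neurons are not cutting.} Keep these neurons. Class
$j$ then has an activation pattern $s_j\in\{0,1\}^m$ of probability at least
$\frac34$. On it, $f(x)=J_jx+\beta_j$, where $J_j=L+A\diag(s_j)W$ and
$\beta_j=b-ATs_j$. Let $\cE_j$ be the $j$-th term of $\cE_\Theta$. By Markov's
inequality, with probability at least $\frac12$,
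\begin{equation}\label{eq-typical}
 |J_jx+\beta_j-Pe_j|\le2\delta\sqrt{\cE_j}.
\end{equation}
By \eqref{eq-small1}, $\hs{J_j}\preceq1$. By Fubini's theorem and the boundedness
of $\psi$, \eqref{eq-typical} holds at two points $\lambda(e_j+\zeta)$ and
$\lambda'(e_j+\zeta)$ with $|\lambda-\lambda'|\ge c\delta$. Eliminating
$J_j(e_j+\zeta)$ gives $|\beta_j-Pe_j|^2\le C\cE_j$.

Let $S=[s_j-s_1]_{j=1}^Q$. The $\beta_j$ span a space of dimension at most
$\rank S+1$. Projecting onto its orthogonal complement in $U$ shows that
$\dim U\le\rank S+1+C\cE_\Theta$. Hence $\rho:=\rank S\ge Q/3$.

Choose $\rho$ independent rows of $S$. Their Gram determinant is a positive
integer. As long as some row lies at distance less than $Q^{-1/2}$ from the span
of the others, delete it. After $h$ deletions the Gram determinant is at least
$Q^h$, and by Hadamard's inequality it is at most $Q^{\rho-h}$. So at least
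$\rho/2\ge Q/6$ rows survive. Keep the corresponding neurons, and call the result
$f'$. Its output weights $A'$ satisfy $\hs{A'\diag(We_i)S}\preceq1$ for every $i$,
where $W,S$ are restricted to the surviving rows, because the columns of this
matrix are projections of the $(J_j-J_1)e_i$. Multiply on the right by the unit
vector along the component of row $k$ orthogonal to the other rows. This gives
$|a'_k||w_{ki}|\preceq1$ for all $k,i$, and so $\hs{A'}\preceq1$. The bound on $J_1$
now bounds the linear part of $f'$ as well. Together with \eqref{eq-typical}, this
shows that $|f'|\preceq1$ for $|x|\le2$. Thus $\hs{A'}\le\Lambda$ and
$\cE(f')=\cE_\Theta(f')\le\cE_\Theta(f)$.

\smallskip
\emph{Case 2: at least $Q/2$ neurons are cutting.} Keep these neurons; they have
$|t_k|\le2$. We identify affine functions with their coefficient vectors in
$\R^{Q+1}$, and measure the distance between two neurons by
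$\min_\pm|\ell_k\pm\ell_l|$.

\emph{Separation of scales.} Let $I=\lfloor\frac\eta4\log_{11}Q\rfloor$ and
$\Delta_i=\exp(-11^iQ^{\eta/2})$ for $0\le i\le I$. Let $n_i(k)$ be the size of the
component of $k$ in the graph that joins neurons at distance at most $\Delta_i$.
Since $\prod_{i<I}n_{i+1}(k)/n_i(k)\ge1/(2Q)$, the average of these $I$ ratios is
at least $(2Q)^{-1/I}\ge c$. Hence there is $i<I$ with
$\sum_kn_{i+1}(k)/n_i(k)\ge cQ$. From each component at level $i$, keep a largest
component at level $i+1$, and call it a \emph{cluster}. At least $cQ$ neurons
remain.

Set $\Delta=\Delta_i$ and $\varepsilon=\Delta^{11}$. Then
$\exp(-Q^{3\eta/4})\le\Delta\le\exp(-Q^{\eta/2})$, so the factors hidden in
$\preceq$ are $\Delta^{-o(1)}$. Clusters have diameter at most $2Q\varepsilon$,
and distinct clusters are more than $\Delta$ apart. In each cluster $\cK$, choose
a neuron $\ell_\cK$, and orient the others so that
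$|\ell_k-\ell_\cK|\le2Q\varepsilon$. Let $Z$ be the set where
$|\ell_\cK(x)|\le6Q\varepsilon$ for some $\cK$. By \eqref{eq-small1},
$\nu_j(Z)\preceq\varepsilon$. For $x\notin Z$ with $|x|<2$,
\begin{equation}\label{eq-gated}
 f(x)=b+Lx+\sum_\cK\mathbf 1_{\ell_\cK(x)>0}\,F_\cK(x),\qquad
 F_\cK:=\sum_{k\in\cK}a_k\ell_k .
\end{equation}

\emph{Bound on the jumps.} We claim that the coefficients of every $F_\cK$, and
those of $b+Lx$, are $\preceq\Delta^{-5}$. Fix $\cK$, and a class $j$ that is cut
by $\ell_\cK$. Let $n=\lceil\Delta^{-2}\rceil$, and let $g,g'$ be independent
standard Gaussian vectors. For $0\le i\le n$, let $x^i$ be the point
\eqref{eq-data} determined by $g\cos\frac{\pi i}{2n}+g'\sin\frac{\pi i}{2n}$. Each
$x^i$ has law $\nu_j$. The endpoints are independent, so $\ell_\cK$ has opposite
signs at $x^0$ and $x^n$ with probability at least $1/(16Q)$. Except with
probability $CQ^{-3}$, we have $|g|+|g'|\le Q^2$, and then all steps satisfy
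$|x^{i+1}-x^i|\le h:=CQ^2\Delta^2$.

Call a point $x$ \emph{bad} if one of the following holds:
\begin{enumerate}
\item $x\in Z$;
\item $|\ell_\cK(x)|\le h$ and $|\ell_{\cK'}(x)|\le h$ for some $\cK'\ne\cK$;
\item $|f(x)-Pe_j|>\Delta^{-2}$;
\item $|f(x)-Pe_j|\le\Delta^{-2}$ and $\hs{Df(x)}\ge\Delta^{-5}$.
\end{enumerate}
Each event has probability $\preceq\Delta^3$. For (1) this was shown above, for
(3) it is Markov's inequality, and for (4) it is \eqref{eq-small1}. If (2) holds
at some $|x|<2$, then $|t_\cK\pm t_{\cK'}|\le2h+2|w_\cK\pm w_{\cK'}|$. The
separation of the clusters then forces $|w_\cK\pm w_{\cK'}|\ge\Delta/4$, and
\eqref{eq-small2} applies.

Some $x^i$ is therefore bad with probability $\preceq\Delta$, which is $o(1/Q)$.
So there is a path with steps of length at most $h$ and no bad points, along which
$\ell_\cK$ changes sign. By (2), no other $\ell_{\cK'}$ changes sign in the same
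step. By (3) and (4), the affine pieces of $f$ at the two ends of this step have
coefficients $\preceq\Delta^{-5}$. By \eqref{eq-gated}, they differ by
$\pm F_\cK$. This bounds every $F_\cK$, and \eqref{eq-gated} near one good point
then bounds $b$ and $L$.

\emph{Replacement of the clusters.} Complete $\ell_\cK$ to an orthogonal basis of
the span of $\{\ell_k\}_{k\in\cK}$ by unit vectors $\ell^1,\dots,\ell^s$, where
$s<|\cK|$. Then $F_\cK=\alpha_0\ell_\cK+\sum_i\alpha_i\ell^i$, with
$\alpha_i\in U$ and $|\alpha_i|\preceq\Delta^{-5}$. Replace
$\sum_{k\in\cK}a_k\sigma(\ell_k)$ by
\[
 \alpha_0\,\sigma(\ell_\cK)+\sum_{i=1}^s\alpha_i\,
 \frac{\sigma(\ell_\cK+\varepsilon\ell^i)-\sigma(\ell_\cK)}\varepsilon .
\]
Normalize the new weight vectors, and add neurons with zero output weight so that
the number of neurons is unchanged. The resulting network $f'$ has the same excess,
and $\hs{A'}\le\Delta^{-17}\le\Lambda$. For $|x|<2$ it satisfies
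$|f'|\preceq\Delta^{-5}$, and it agrees with $f$ outside $Z$. In particular, the
truncation at $\Theta$ has no effect outside $Z$. The set $Z$ contributes
$\preceq\varepsilon\Delta^{-10}=\Delta$ to $\cE(f')$. Hence
$\cE(f')\le\cE_\Theta(f)+1$.
\end{proof}

\subsection{Passage to finite data}
In \eqref{eq-data}, let each $\omega_i$ range over the quantiles of $\psi$ of
orders $(l-\frac12)/n$, $l=1,\dots,n$. The resulting $n^{Q+1}$ points of
$\R^Q\subset\R^M$ form class $j$. By symmetry their mean is $e_j$, and so
$\delta_P\le\delta$. Their empirical measure $\mu_j^n$ converges weakly to $\nu_j$
as $n\to\infty$.

By a theorem of Ranga Rao \cite{RR}, weak convergence to an absolutely continuous
probability measure on $\R^Q$ is uniform over convex Borel sets. For a network
with $M$ neurons, each set $\{|f-e_j|^2\le s\}$ is a disjoint union of at most
$2^M$ convex sets, one for each activation pattern. Integrating over
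$s\in[0,\Theta]$, we can therefore fix $n$ so large that
\[
 \cE_\Theta(f)\le\delta^{-2}\sum_j\int|f-e_j|^2\,d\mu_j^n+1
 =\frac{Q\,\cC^2}{\delta^2}+1
\]
holds simultaneously for all networks in \eqref{eq-cost}. Here each network is
restricted to $\R^Q$ and regarded as a network in $U=\R^Q$, with excess
$M-Q\le R$.

Either $\cE_\Theta(f)>R\ge Q/R$, or Propositions \ref{prop-reduce} and
\ref{prop-bounded} give $\cE_\Theta(f)\ge cQ/R-1$. Since $Q/R\ge Q^\eta/2$ is
large, in both cases $\cC^2\ge c\,\delta^2/R$. \qed

\begin{thebibliography}{HMVC24}

\bibitem[Alo09]{A}
N.~Alon, \emph{Perturbed identity matrices have high rank: proof and
applications}, Combin. Probab. Comput. \textbf{18} (2009), 3--15.

\bibitem[BLN21]{BLN}
S.~Bubeck, Y.~Li and D.~Nagaraj, \emph{A law of robustness for two-layers neural
networks}, Conference on Learning Theory, 2021.

\bibitem[CE23a]{CE1}
T.~Chen and P.~Mu\~noz Ewald, \emph{Geometric structure of shallow neural networks
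and constructive $\cL^2$ cost minimization}, arXiv:2309.10370.

\bibitem[CE23b]{CE2}
T.~Chen and P.~Mu\~noz Ewald, \emph{Geometric structure of Deep Learning networks
and construction of global $\cL^2$ minimizers}, arXiv:2309.10639.

\bibitem[CE25]{CE3}
T.~Chen and P.~Mu\~noz Ewald, \emph{Interpretable global minima of deep ReLU neural
networks on sequentially separable data}, J. Mach. Learn. Res. \textbf{26} (2025),
arXiv:2405.07098.

\bibitem[DK24]{DK}
S.~Dereich and S.~Kassing, \emph{On the existence of optimal shallow feedforward
networks with ReLU activation}, J. Mach. Learn. \textbf{3} (2024),
arXiv:2303.03950.

\bibitem[dW03]{dW}
R.~de Wolf, \emph{Nondeterministic quantum query and communication complexities},
SIAM J. Comput. \textbf{32} (2003), 681--699.

\bibitem[Ewa25]{E}
P.~Mu\~noz Ewald, \emph{Explicit neural network classifiers for non-separable
data}, arXiv:2504.18710.

\bibitem[HJ13]{HJ}
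R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge
University Press, 2013.

\bibitem[HL24]{HL}
W.~Hong and S.~Ling, \emph{Beyond unconstrained features: neural collapse for
shallow neural networks with general data}, arXiv:2409.01832.

\bibitem[HMVC24]{HMVC}
K.~H\"anni, J.~Mendel, D.~Vaintrob and L.~Chan, \emph{Mathematical models of
computation in superposition}, arXiv:2408.05451.

\bibitem[JP83]{JP}
K.~Joag-Dev and F.~Proschan, \emph{Negative association of random variables, with
applications}, Ann. Statist. \textbf{11} (1983), 286--295.

\bibitem[NN93]{NN}
J.~Naor and M.~Naor, \emph{Small-bias probability spaces: efficient constructions
and applications}, SIAM J. Comput. \textbf{22} (1993), 838--856.

\bibitem[RR62]{RR}
R.~Ranga Rao, \emph{Relations between weak and uniform convergence of measures with
applications}, Ann. Math. Statist. \textbf{33} (1962), 659--680.

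\bibitem[Shm26]{S}
Y.~Shmalo, \emph{A law of robustness for two-layer neural networks with arbitrary
weights}, arXiv:2607.07778.

\end{thebibliography}

\end{document}
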